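# A conjugate gradient method that restarts at almost every step, and its optimality on convex quadratics up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how fast a conjugate gradient method can be when all but $m$ of its iterations are restarts, that is, steepest descent steps with exact line search. We work in exact arithmetic with strictly convex quadratics of condition number at most $\kappa$ and a relative gradient tolerance $\varepsilon\le\kappa^{-2}$. In the worst case over all dimensions and starting points, the optimal number of iterations is $\sqrt\kappa+\kappa/m^{3/2}$, up to powers of $\ln(\kappa/\varepsilon)$. Up to such factors, $\kappa^{1/3}$ conjugate steps are therefore necessary and sufficient to retain the complexity of the unrestarted method. The upper bound is attained by a deterministic method that uses occasional damped conjugate steps to steer the zigzag of steepest descent. The lower bound holds even if the conjugate steps are chosen with full knowledge of the problem.

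**Keywords:** Conjugate gradient; Restart; Steepest descent; Worst-case complexity; Weighted polynomials

## 1 Introduction

We study the problem

$$\min f(x)=\tfrac12(x-x^*)^{\mathrm T}A(x-x^*),\quad x\in\mathbb R^n,\tag{1}$$

where $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$ and $\kappa=L/\mu$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods of interest perform exact line searches along

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+t_k\frac{g_{k+1}^{\mathrm T}y_k}{d_k^{\mathrm T}y_k}\,d_k .\tag{2}$$

The choice $t_k\equiv1$ is the method of Hestenes and Stiefel [12]. It reaches $\|g_k\|\le\varepsilon\|g_0\|$ in $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ iterations. A step with $t_k=0$ is a restart, or *Cauchy step*. Any other step is called *conjugate*.

The family (2) arises from the method of Chen, Cao and Yang [5]. They combine a three-term direction, which carries an adaptive weight, with the acceleration scheme of Andrei [2]. On (1) that scheme makes the line search exact, and their direction becomes (2). Their rule sets the weight to zero unless $0<s_k^{\mathrm T}g_{k+1}/y_k^{\mathrm T}g_{k+1}<2$. In exact arithmetic it therefore restarts at every iteration on (1), although restarts were rare in their experiments. This raises the question of how many conjugate steps such a method needs.

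Without conjugate steps, the normalized gradients approach a two-cycle, as Akaike [1] proved, and the complexity is of order $\kappa$. Forsythe [8] studied restarts at fixed intervals. His conjecture on the limiting directions was recently resolved by Colbrook, Stepaniants and Townsend [6].

Forsythe and Motzkin [9] proposed inserting occasional acceleration steps between Cauchy steps. Related schemes are due to Yuan [17], De Asmundis et al. [7], and Gonzaga and Schneider [11]. When Cauchy steps are abandoned, Chebyshev or arcsine step-lengths give the order $\sqrt\kappa$ [10, 14, 16]. To our knowledge, these works do not determine the best worst-case complexity for a given number of non-Cauchy steps.

Let $N^*(\kappa,m,\varepsilon)$ be the least number of iterations in which a method (2) with at most $m\ge1$ conjugate steps can guarantee $\|g_k\|\le\varepsilon\|g_0\|$, for all $n$, $A$ and $x_0$. In exact arithmetic, for large $\kappa$ and $\varepsilon\le\kappa^{-2}$, we prove

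$$c\Bigl(\sqrt\kappa+\frac{\kappa}{m^{3/2}}\Bigr)\le N^*(\kappa,m,\varepsilon)\le\Bigl(\sqrt\kappa+\frac{\kappa}{m^{3/2}}\Bigr)\ln^C\frac\kappa\varepsilon.\tag{3}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. The lower bound also covers three-term steps and gradient steps of arbitrary length.

Section 2 constructs the method, and Sect. 3 proves the upper bound. The lower bound is established in Sect. 4. Section 5 discusses consequences and limitations.

## 2 The SRCG method

This section describes a steered restarted conjugate gradient method (SRCG). We first recall the spectral description of Cauchy steps from [1, 8].

For a gradient $g\ne0$, let $\nu$ be the probability measure that gives each eigenvalue the squared norm of the corresponding projection of $g/\|g\|$. Let $a$ and $v$ be its mean and variance. A Cauchy step produces

$$g'=(I-A/a)g,\qquad \|g'\|=\sqrt v\,\|g\|/a,\qquad \nu'=(\lambda-a)^2\nu/v.$$

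If $v=0$, this step solves (1) and we stop. Otherwise let $a'$, $v'$ be the mean and variance of $\nu'$, and put

$$P(\lambda)=(\lambda-a)(\lambda-a')-v=(\lambda-\ell)(\lambda-\Lambda),\qquad \ell<\Lambda.$$

The polynomial $P$ is orthogonal to $1$ and $\lambda$ in $L^2(\nu)$. Thus $\ell$ and $\Lambda$ are the nodes of the two-point Gauss rule for $\nu$. Its weights are $1-p$ and $p$, where

$$p=\frac{a-\ell}{\Lambda-\ell},\qquad v=(a-\ell)(\Lambda-a)=p(1-p)(\Lambda-\ell)^2.$$

A *Cauchy pair* consists of two Cauchy steps. It multiplies $g$ by $Q(A)/Q(0)$, where $Q=1+P/v$. We have

$$\delta:=\int (P/v)^2d\nu=\frac{v'}v-1,\qquad \nu''=\frac{Q^2\nu}{1+\delta},\qquad \frac{\|g''\|}{\|g\|}=\frac{\sqrt{1+\delta}}{Q(0)}.\tag{4}$$

In particular, Cauchy steps never decrease $v$.

Now give the second step of the pair the weight $t$ in (2). Its direction is $-g'-t(v/a^2)g$, and its exact step-length is $1/(a'-(2t-t^2)v/a)$. Expanding the new gradient shows that the pair multiplies $g$ by $Q_t(A)/Q_t(0)$, where

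$$Q_t=P/v+(1-t)\mathcal L,\qquad \mathcal L(\lambda)=1-t+t\lambda/a,\qquad \int Q_t^2d\nu\ge(1-t)^2.\tag{5}$$

The pair is *steered to* $p^*$ if $t\in[0,\frac12]$ solves

$$\frac{\mathcal L(\Lambda)^2}{\mathcal L(\ell)^2}\cdot\frac p{1-p}=\frac{p^*}{1-p^*}.\tag{6}$$

We take $t=0$ when there is no solution.

Let $1\le m\le\kappa^{1/3}$, $\Omega=\kappa/\varepsilon$ and $\Gamma=\ln\Omega$. We suppose that $\varepsilon<1$ and that $\Gamma$ exceeds a large absolute constant, which can be arranged by decreasing $\varepsilon$. Define

$$\gamma=\tfrac12+\Gamma^{-1},\quad h=\Gamma^{-3},\quad\eta=\Gamma^{-4},\quad M=\lceil m\Gamma^{14}\rceil,\quad W=2\lceil\Gamma^{44}\rceil,\quad H=\Gamma^{48}\kappa/m^3.$$

For $0\le j\le J=\lceil h^{-1}\ln(2m)\rceil$, let $\theta_j=e^{-jh}/4$, and let $p_j\ge\frac12$ satisfy $p_j(1-p_j)=\theta_j$. Finally, put

$$\theta=\theta_J,\quad K=H\theta^{-\gamma},\quad n_0=\lceil\Gamma K\rceil,\quad n_j=\lceil K(\theta_{j-1}^\gamma-\theta_j^\gamma)\rceil\quad(j\ge1).$$

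**Algorithm 1 (SRCG)**

Step 0. Given $x_0$, $\kappa$, $\varepsilon$ and $m$, execute Steps 1–3 a total of $M$ times. Each execution is called a *sweep*.

Step 1. Take $W$ Cauchy steps. Let $\Lambda_{\max}$ be the largest $\Lambda$ at their starting points.

Step 2. Take at most $W$ further Cauchy steps, halting as soon as
$$\delta\le\eta^6,\quad \ell\Lambda\le\eta^2v,\quad a\le(1+\eta)a',\quad a+a'\ge(1-\eta^2)\Lambda_{\max}.\tag{7}$$
If this never happens, end the sweep. Otherwise set $\bar\lambda=a+a'$.

Step 3. For $j=0,\ldots,J$, perform *stage* $j$:

3.1. Take one pair steered to $p_j$.

3.2. Take $n_j$ Cauchy pairs. Before each of them, end the sweep unless
$$\Bigl|\frac{a+a'}{\bar\lambda}-1\Bigr|\le h,\qquad\Bigl|\frac{aa'}{\theta_j\bar\lambda^2}-1\Bigr|\le h.\tag{8}$$

Step 4. After the last sweep, restart and run the Hestenes–Stiefel method for $\lceil m\Gamma^3\rceil$ steps.

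The quantities $a,v,a',v'$ require two products with $A$, and only $O(n)$ numbers are stored. Since $J=O(\Gamma^4)$ and $K=O(H\sqrt m)$, the algorithm takes at most $\Gamma^{64}\kappa/m^{3/2}$ steps. At most $\Gamma^{19}m$ of them are conjugate.

The first lemma limits the drift of Cauchy step-lengths. The second explains the choice of $n_j$.

**Lemma 2.1** *Along consecutive Cauchy steps, $|a_2-a_0|\le\sqrt{v_2\delta_0}$. If $v_3\le2v_0$, then also*
$$|a_0-a_2|\,|a_0-a_3|\le2v_0(\delta_0+\delta_1+\delta_2).$$

*Proof* Put $b_k=\sqrt{v_k}$. Choose the signs of the unit gradients $q_k$ so that $Aq_k=a_kq_k+b_kq_{k+1}$. Then $q_k\perp q_{k+1}$. The symmetry of $A$ gives $q_k^{\mathrm T}q_{k+2}=b_k/b_{k+1}=:c_k$ and

$$(a_0-a_2)c_0=b_2\,q_0^{\mathrm T}q_3,\qquad (a_0-a_3)\,q_0^{\mathrm T}q_3=b_3\,q_0^{\mathrm T}q_4-b_0c_1.$$

Split $q_0$ and $q_4$ into components parallel and orthogonal to $q_2$. This yields $|q_0^{\mathrm T}q_3|\le c_0\sqrt{\delta_0}$, which proves the first claim. It also yields $q_0^{\mathrm T}q_4=c_0c_2+r$ with $|r|\le\sqrt{\delta_0\delta_2}$. Hence

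$$(a_0-a_2)(a_0-a_3)=v_2-v_1+r\,b_1b_2b_3/b_0,$$

and the second claim follows. □

**Lemma 2.2** *Let $\psi(z)=|1-z|+10hz$. List $n_0$ copies of $\theta_0$, then $n_1$ copies of $\theta_1$, and so on. Let $S(u)$ be the sum of $\ln\psi(u/\theta_i)$ over an initial segment of this list. Then $S(u)\le C\Gamma^5$ for $0\le u\le\frac14$. If the segment contains all copies of $\theta_0$ and ends with $\theta_j$, then*
$$S(u)\le C\Gamma^5-c\,\Gamma^{-1}H\min\{1,u/\theta_j\}.$$

*Proof* Let $u>0$ and $\chi(x)=\ln((|x-1|+12h)/x)$. The classical integral $\int_0^\infty\ln|1-1/x|\,d(x^\gamma)=\pi\cot\pi\gamma$ gives

$$\int_0^\infty\chi\,d(x^\gamma)\le-\pi^2\Gamma^{-1}+C\sqrt h\le-\Gamma^{-1}.$$

The function $\chi$ changes sign once, from positive to negative, and $\chi(x)\le-1/(2x)$ for $x\ge1$. Therefore

$$\int_s^\infty\chi\,d(x^\gamma)\le-c\,\Gamma^{-1}\min\{1,s^{\gamma-1}\}\qquad(s>0).\tag{9}$$

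Each copy of $\theta_0$ contributes at most $-2u$, which settles segments containing only these copies. All of them together contribute at most $K\int_{1/4}^\infty\chi(s/u)\,d(s^\gamma)$, because this integral is at least $-Cu$.

For $s\in[\theta_i,\theta_{i-1}]$ we have $\ln\psi(u/\theta_i)\le\chi(s/u)$. Rounding the $n_i$ adds $O(J\Gamma)$. Thus

$$S(u)\le C\Gamma^5+K\int_{s_0}^\infty\chi(s/u)\,d(s^\gamma)$$

for some $s_0\in[\theta_j,e^h\theta_j]$. Now apply (9) and $K\theta_j^\gamma\ge H$. □

## 3 Convergence analysis

We argue by contradiction from the following assumptions.

**Assumption (i)** Algorithm 1 is applied to (1) in exact arithmetic.

**Assumption (ii)** Its final gradient has norm greater than $\varepsilon\|g_0\|$.

Since $f$ decreases, all gradient norms then lie between $\varepsilon\kappa^{-1/2}\|g_0\|$ and $\kappa^{1/2}\|g_0\|$. Consequently $v\ge L^2\Omega^{-4}$ in every sweep, and $|Q_t|\le\Omega^5$ on $[0,L]$. There are at most $\Omega^2$ iterations. By (4), every run of consecutive Cauchy steps satisfies

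$$\sum_{\text{steps}}\ln(1+\delta)\le C\Gamma,\qquad\sum_{\text{steps}}\ln(1+\ell\Lambda/v)\le C\Gamma.\tag{10}$$

The main difficulty is that eigenvalues with very small weight can emerge above $\Lambda$ and spoil a sweep. We show that at least half of the sweeps escape this.

Divide each sweep into *moves*: Cauchy pairs, steered pairs, and possibly one single step at the end of Step 2. Put $T(\zeta)=\nu([\zeta,\infty))$, $\tau=\Omega^{-100}$ and $\xi=\theta\Gamma^{-12}$.

Let $\zeta_i$ be the largest point of the grid $\{\mu(1+\xi)^k:k\ge0\}$ at which $T\ge\tau$ has held at some move boundary up to the start of sweep $i$. Let $\rho_i\ge0$ be the largest increase of $\ln T(\zeta_i)$ between two move boundaries of sweep $i$. Call the sweep *regular* if $\zeta_{i+1}=\zeta_i$ and $\rho_i\le\Gamma^6$.

**Lemma 3.1** *Under the assumptions, $\sum_i\rho_i\le CM\Gamma^5$, and at least $M/2$ sweeps are regular.*

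*Proof* For $0<s\le L$, orthogonality gives $\int(\lambda-\ell)^2(\lambda-\Lambda+s)\,d\nu\ge sv$. Hence

$$T(\Lambda-s)\ge sv/(2L^3).\tag{11}$$

Take $s=L\Omega^{-8}$. On $[\Lambda-s,L]$ we have $P/v\ge-\Omega^{-4}$ and $\lambda-a\ge v/(2L)$. Every move therefore multiplies the weights on this interval by at least $\Omega^{-11}$. A Cauchy pair multiplies them by at least $(1-\Omega^{-4})^2/(1+\delta)$.

Consider $D(\zeta)=\max\{0,\ln(\tau/T(\zeta))\}$. If $\zeta\le\Lambda-s$, then $D(\zeta)=0$ after the move, by (11). Otherwise the preceding multipliers bound its increase. By (10), $D(\zeta)$ increases by at most $B=C\Gamma^5$ over any part of a sweep.

Let $D_i$ and $D_i'$ be the values of $D(\zeta_i)$ at the start and end of sweep $i$. Then $D_1=0$. Moreover $D_{i+1}\le D_i'+B$, because either $\zeta_{i+1}=\zeta_i$ or $D(\zeta_{i+1})$ vanished during sweep $i$. Since $\ln\tau-D\le\ln T\le-D$,

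$$\rho_i\le\ln(1/\tau)+D_i-D_i'+2B.$$

Summation proves the first claim. The grid has $O(m\Gamma^{13})$ points in $[\mu,L]$, so only $O(M/\Gamma)$ sweeps are irregular. □

We shall use the following consequence of (4) and (10). If consecutive Cauchy pairs of sweep $i$ satisfy $Q\ge r_k>0$ on $[\zeta_i,L]$, then

$$\sum_k\ln r_k\le\rho_i+C\Gamma.\tag{12}$$

When $\Lambda\le\zeta_i$, we may take $r_k=1+4(\zeta_i-\Lambda)/\zeta_i$, since $v\le(\Lambda-\ell)^2/4$.

In the next two lemmas we fix a regular sweep and scale $A$ so that $(1+\xi)\zeta_i=1$. The mass above $1$ is less than $\tau$ at move boundaries, and less than $\Omega^{-90}$ one or two Cauchy steps later. By (11), $\Lambda\le1+\Omega^{-10}$. A set of mass $O(\Omega^{-90})$ contributes $O(\Omega^{-40})$ to each integral below. These contributions are absorbed by the stated errors, even when summed over all iterations, and we omit them.

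**Lemma 3.2** *A regular sweep passes (7) with $\bar\lambda=1+O(\eta^2)$ and completes stage $0$. After the steered pair of that stage, $v=\frac14+O(\eta^2)$ and $a=\frac12+O(\eta)$ throughout the stage.*

*Proof* By (12), at most $C\Gamma^{18}$ consecutive Cauchy pairs can have $\Lambda<1-\eta^3$. In particular, $\Lambda_{\max}\ge1-\eta^3$. By (10), at most $C\Gamma^{25}$ indices violate one of the first two conditions in (7).

Suppose Step 2 fails. Since $W\ge\Gamma^{44}$, it contains an index $k$ with $\Lambda_k\ge1-\eta^3$ such that those two conditions hold at $k$ and $k+1$. Lemma 2.1 gives $|a_{k+2}-a_k|\le\eta^3$. The fourth condition then holds at both indices, and the third holds at one of them. This is a contradiction.

At the point where (7) holds, $\Lambda=1+O(\eta^2)$, $\ell\le\eta^2a$ and $p\le\frac12+O(\eta)$. If $p>\frac12$, then $t=0$, and already $v\ge\frac14-O(\eta^2)$.

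If $p\le\frac12$, equation (6) has a solution, because at $t=\frac12$

$$\frac{\mathcal L(\Lambda)}{\mathcal L(\ell)}=\frac{a+\Lambda}{a+\ell}\ge0.9\Bigl(1+\frac1p\Bigr)\ge\sqrt{\frac{1-p}p}.$$

The Gauss rule is exact for cubics and underestimates quartics with positive leading coefficient. Hence the normalization of $\mathcal L^2\nu$ has variance at least $(\Lambda-\ell)^2/4$. The remaining term $P/v$ in (5) has $L^2(\nu)$ norm at most $\eta^3$. So again $v\ge\frac14-O(\eta^2)$ after the pair.

Cauchy steps preserve this bound. Since $v\le a(1-a)$, the remaining claims and (8) follow. □

**Lemma 3.3** *A regular sweep completes all its stages. At its end, $\nu([0,\eta])\ge\theta/2$.*

*Proof* Put $u=\lambda(1-\lambda)$ and $E=(P+u)/v$. Then $Q=1-u/v+E$, and $E$ is the $L^2(\nu)$ projection of $u/v$ on the linear functions. Let $e=\max\{|E(0)|,|E(1)|\}$.

We prove by induction that, at move boundaries after the steered pair of stage $j$,

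$$v=\theta_j(1+O(\eta)),\qquad a=p_j+O(\eta).\tag{13}$$

Lemma 3.2 covers stage $0$. To see that the constants do not accumulate, we use only the weaker hypothesis that each earlier Cauchy pair of Step 3 had $|v/\theta_i-1|\le h$, where $i$ is its stage.

*Concentration.* Above $1/(1+\xi)$ we have $P(\lambda)\ge P(1)-3\xi$, and hence $Q\ge(1+|E(1)|)(1-4\xi/v)$. Apply (10) and (12) in each stage. Since $\sum_jn_j/\theta_j\le C\Gamma H/\theta$, the earlier Cauchy pairs satisfy

$$\sum\ln(1+e)\le C\Gamma^{10}+C\xi\Gamma H/\theta\le C\Gamma^{-11}H.$$

As $\psi\ge h$, each of them obeys $|Q|\le\psi(u/\theta_i)(1+e)^{1/h}$ on $[0,1]$. The steered pairs together multiply weights by at most $\exp(C\Gamma^5)$. From the end of stage $0$ onward, Lemma 2.2 therefore gives

$$\nu\{u>\eta\theta_j\}\le\exp\bigl(C\Gamma^5+C\Gamma^{-8}H-c\Gamma^{-5}H\bigr)\le\tau.$$

We may thus use $0\le u/v\le2\eta$ in the integrals, also in the middle of a pair. In particular,

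$$U:=\int u\,d\nu=a(1-a)-v\le2\eta v.$$

Since $\int|\lambda-a|\,d\nu\le2a(1-a)\le4v$, the mean and the slope of $E$ are $O(\eta)$. Hence $e=O(\eta)$. From $vE(0)=\ell\Lambda$ and $vE(1)=(1-\ell)(1-\Lambda)$ we obtain

$$\ell=O(\eta v),\qquad\Lambda=1+O(\eta v).\tag{14}$$

*Cauchy pairs.* Orthogonality gives $\int uP\,d\nu=-v^2\delta$. Therefore

$$U''\le\int uQ^2d\nu\le U-2v\delta+2\eta v\delta\le U-v\delta.$$

Telescoping over each parity shows that $\sum\delta=O(\eta)$ within a stage. Also

$$|a''-a|=\frac1{1+\delta}\Bigl|\int(\lambda-a)(P/v)^2d\nu\Bigr|\le\delta.$$

So (13) persists through the stage. Together with (14), it implies (8).

*Steered pairs.* At the end of stage $j$, (13) and (14) show that $p/(1-p)$, $a/(1-a)$ and $o_j=p_j/(1-p_j)$ agree up to factors $1+O(\eta)$. Moreover $h\le\ln(o_{j+1}/o_j)\le C\sqrt h$. At $t=\frac12$ we have $\mathcal L(\Lambda)/\mathcal L(\ell)\ge\frac32$, so (6) is solvable.

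Where $0\le u/v\le2\eta$, we have $Q_t=(1-t)\mathcal L\,(1+O(\eta))$. Furthermore,

$$\int\lambda\mathcal L^2d\nu=\mathcal L(1)^2a+O(U),\qquad\int(1-\lambda)\mathcal L^2d\nu=\mathcal L(0)^2(1-a)+O(U).$$

By (6) and (14), the new mean satisfies $a/(1-a)=o_{j+1}(1+O(\eta))$. This error does not depend on the previous error in (13), because (6) uses the actual $p$. The new $U$ is at most $\eta\theta_j$. Thus (13) holds for $j+1$, and the induction is complete.

At the end of the sweep, $\int(1-\lambda)\,d\nu\ge\theta(1-O(\eta))$. The mass near $1$ contributes at most $2\eta\theta$ to this integral, which proves the last claim. □

**Theorem 3.1** *Let $1\le m\le\kappa^{1/3}$ and $\varepsilon<1$, and let $\Gamma=\ln(\kappa/\varepsilon)$ exceed an absolute constant. For every problem (1) and every $x_0$, Algorithm 1 in exact arithmetic returns a gradient of norm at most $\varepsilon\|g_0\|$. It uses at most $\Gamma^{64}\kappa/m^{3/2}$ steps, of which at most $\Gamma^{19}m$ are conjugate.*

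*Proof* Suppose Assumption (ii) holds. By Lemma 3.1, there is a family of at least $M/(4\Gamma)$ regular sweeps with $X\le\zeta_i\le2X$, where $X$ is the value of $\zeta_i$ in the first of them. Let $R$ be the polynomial by which the gradient is multiplied from the start of that sweep to the start of Step 4. We estimate $\ln|R|$ on $[0,X/4]$.

Steps 1 and 2 and the steered pairs contribute at most $CM\Gamma^{45}$.

In a sweep with $\bar\lambda<\zeta_i/2$, test (8) forces $\Lambda\le0.6\zeta_i$. By (12) and Lemma 3.1, such sweeps contain at most $CM\Gamma^9$ pairs of Step 3.2 in total. Each contributes at most $2\Gamma$.

In every other sweep, put $u=(\lambda/\bar\lambda)(1-\lambda/\bar\lambda)$. Since $\lambda\le\bar\lambda/2$, test (8) gives

$$|(1-\lambda/a)(1-\lambda/a')|\le\psi(u/\theta_j).$$

Lemma 2.2 applies to all these sweeps, and those of our family are complete by Lemma 3.3. Hence

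$$\ln|R(\lambda)|\le CM\Gamma^{45}-cM\Gamma^{-2}H\min\{1,\lambda/(\theta X)\}.$$

With $y=\theta Xm^3/\kappa$, we conclude that

$$|R|\le e^{-M}\quad\text{on }[y,X/4].\tag{15}$$

The same estimate holds if $R$ ends with the last sweep of the family. If $y\le\mu$, it would contradict Lemma 3.3 and the lower bound on the gradient norms. Thus $y>\mu$.

We exploit the gap (15) with a product of Chebyshev polynomials, a standard device [3]. Let $S_1$ be the Chebyshev residual polynomial for $[\mu,y]$ of degree $d=\lceil3\Gamma\sqrt{y/\mu}\rceil$. Then $|S_1|\le\Omega^{-5}$ on $[\mu,y]$ and $|S_1|\le\kappa^d$ on $[\mu,L]$. Let $S_2$ be the one for $[X/4,L]$ of degree $\lceil Cd\Gamma\sqrt{L/X}\rceil$. Then $|S_2|\le\kappa^{-d}\Omega^{-5}$ on that interval and $|S_2|\le1$ on $[0,L]$.

Since $\kappa y/X=\theta m^3\le m^2$, the product $S_1S_2$ has degree $O(m\Gamma^2)$, and $\kappa^de^{-M}\le\Omega^{-5}$. The gradient $g$ entering Step 4 therefore satisfies

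$$\|S_1(A)S_2(A)g\|\le3\Omega^{-5}\sqrt\kappa\,\|g_0\|.$$

The Hestenes–Stiefel method minimizes $f$ over the Krylov space. Its final gradient thus has norm at most $3\kappa\Omega^{-5}\|g_0\|<\varepsilon\|g_0\|$, contradicting Assumption (ii). □

## 4 Lower bound

We now allow a wider class of iterations. Each step is either a Cauchy step or an *exceptional step*. An exceptional $s_k$ is any vector in $\operatorname{span}\{g_i,\ldots,g_k\}$, where $s_i$ is the latest Cauchy step, or $i=0$ if there is none. This includes every combination of $g_k$, $s_{k-1}$ and $y_{k-1}$. No restriction is placed on how the coefficients are found.

Fix $n\ge4$ and $\kappa\ge4$, and put

$$V(\lambda)=3n\max\{0,\lambda-1\}^2,\qquad w=e^{-V},\qquad z=3/(\kappa-1).$$

Let $\lambda_i$ and $\omega_i$ be the nodes and weights of the $n$-point Gauss rule for $w^2d\lambda$ on $[0,3]$. The test problem is

$$A=\operatorname{diag}(z+\lambda_i),\qquad g_0=(\sqrt{\omega_i})_{i=1}^n.\tag{16}$$

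Its condition number is at most $\kappa$. The use of discrete extremal measures in lower bounds is classical [13].

Consider $N\le n-3$ steps, at most $m\ge1$ of them exceptional. We measure all spectral quantities in the shifted variable $\lambda$. Then $g_k=R_k(A-zI)g_0$, with $\deg R_k\le k$ and $R_k(-z)=1$. The spectral measure of $g_k$ has the same moments up to order four as the normalization of $R_k^2w^2d\lambda$ on $[0,3]$. From now on $\nu$ denotes this continuous measure.

Attach to each block of exceptional steps the preceding Cauchy step. Group the remaining Cauchy steps into pairs, treating leftover steps as blocks. There remain at most $m+1$ *runs* of Cauchy pairs. The zeros of $R_N$ are then the means $a_k$ in these runs, which we call *Cauchy zeros*, and at most $3m+1$ complex *exceptional zeros*.

Write
$$\|R\|_I=\sup_I|R|w,\qquad\|R\|=\|R\|_{[0,3]},\qquad\|R\|_2^2=\int_0^3|R|^2w^2d\lambda.$$

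We use the following standard inequalities [4]. If $\deg R\le n$ and $\max_{[0,1]}|R|=1$, then $|R'|\le2n^2$ on $[0,1]$ and $\int_0^1|R|^2\ge(\deg R+1)^{-2}$. Also $|R(\lambda)|\le|4\lambda-2|^n$ for real $\lambda\notin[0,1]$, and $|R(\lambda)|\le\exp(Cn\sqrt{|\lambda|})$ for complex $\lambda$.

**Lemma 4.1** *Let $\deg R\le n$ and $r\in\mathbb C$, and let $I\subset[0,4]$ be an interval of length at least $1$. Then $\|R\|_{[0,\infty)}=\|R\|$, and*
$$cn^{-3/2}\|R\|\le\|R\|_2\le2\|R\|,\qquad\|(\lambda-r)R\|_I\ge cn^{-3}(1+|r|)\|R\|_I.$$

*Proof* The first claim follows from $(4\lambda)^nw\le1$ for $\lambda\ge2$. On subintervals of $[0,4]$ of length $1/n$, the weight $w$ varies by a bounded factor. The derivative bound, applied on these subintervals, shows that $Rw$ has Lipschitz constant $Cn^3\|R\|_I$ on $I$. Thus $|R|w\ge\frac12\|R\|_I$ on an interval of length $cn^{-3}$. The other claims follow. □

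The next lemma is the source of the exponent $3/2$. That exponent is familiar from soft edges in weighted potential theory [15].

**Lemma 4.2** *Let $R\neq0$, $\deg R\le n$, $\lambda_0\in[\frac12,3]$, $0<\rho\le1$ and $|R(\lambda_0)|w(\lambda_0)\ge n^{-C}\|R\|$. Suppose that all zeros of $R$ outside a multiset $\mathcal E$ are real and at most $\lambda_0+\rho$. Then the number of these zeros in $[\lambda_0-\rho,\lambda_0+\rho]$ is at most*
$$Cn\rho^{3/2}+C\ln n\Bigl(1+\sum_{r\in\mathcal E}\min\bigl\{1,(\rho/|r-\lambda_0|)^{3/2}\bigr\}\Bigr).$$

*Proof* Use the coordinate $s$ defined by $\lambda=\lambda_0+2\rho(s-1)$. Choose $b\in[2,3]$ so that $b^2$ has distance at least $1/n$ from $\mathcal E$ in this coordinate. Let $\sigma$ consist of an atom of mass $1/b$ at $s=b^2$ and the density

$$\frac{b^2-1}{\pi\sqrt t\,(t+1)(t+b^2)}\quad\text{at }s=-t<0.$$

This is a probability measure with mean $1$. For $\beta>0$ and the principal square root,

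$$\int_0^\infty\frac{\beta\ln|s+t|}{\pi\sqrt t\,(t+\beta^2)}\,dt=2\ln|\sqrt s+\beta|.$$

It follows that

$$\varphi(s):=\int\ln|s-s'|\,d\sigma(s')-\ln|s-1|=\ln\Bigl|\frac{\sqrt s+1}{\sqrt s-1}\Bigr|-\frac1b\ln\Bigl|\frac{\sqrt s+b}{\sqrt s-b}\Bigr|.$$

The function $\varphi$ vanishes on $(-\infty,0]$. On $(0,\frac32]$ the first logarithm is at least the second. Hence $\varphi\ge0$ there, and $\varphi\ge c$ on $[\frac12,\frac32]$. At infinity the terms of order $s^{-1/2}$ cancel, so $\varphi=O(|s|^{-3/2})$. On $\mathcal E$ we therefore have

$$\varphi\ge-C\ln n\,\min\{1,|s-1|^{-3/2}\}.$$

On the support of $\sigma$,

$$\ln\frac{|R(\lambda)|}{\|R\|}\le V(\lambda_0)+V'(\lambda_0)(\lambda-\lambda_0)+Cn\min\{|\lambda-\lambda_0|^2,|\lambda-\lambda_0|\}.$$

For $\lambda\ge0$ this follows from Lemma 4.1 and $V''\le6n$. For $\lambda<0$ it follows from the growth bound and $\lambda_0\ge\frac12$. On integrating against $\sigma$, the linear term vanishes and the last term gives $O(n\rho^{3/2})$. Thus

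$$\sum_{\text{zeros}}\varphi=\int\ln|R|\,d\sigma-\ln|R(\lambda_0)|\le C\ln n+Cn\rho^{3/2}.$$

The lower bounds on $\varphi$ finish the proof. □

Let $\bar\Lambda$ be the maximum of $1$ and the values $\Lambda$ of all Cauchy pairs taken so far. It bounds all Cauchy zeros produced so far. Call a pair *lagging* if $\Lambda\le\bar\Lambda$ and $Q(\bar\Lambda)\ge2$.

**Lemma 4.3** *(a) At most $Cm\ln n$ Cauchy pairs have $\ell\ge\frac18$. For every $\vartheta>0$, at most $C(m\ln n+n\sqrt\vartheta)$ Cauchy zeros lie in $[0,\vartheta]$.*

*(b) Any $q$ disjoint strings of consecutive lagging pairs contain at most $C(q+m)\ln n$ pairs in total.*

*Proof* By Lemma 4.1, $\nu$ has density at most $Cn^3$. Hence $v\ge n^{-C}$, and $\prod(1+\delta)\le n^C$ in each run.

(a) Let $S$ be the product of the polynomials $Q$ of all Cauchy pairs, and let $r$ range over the exceptional zeros. Multiplying the factors in chronological order and using (4) gives

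$$\Bigl\|S\prod(\lambda-r)\Bigr\|_2\le n^{Cm}\prod(1+|r|).$$

Removing the exceptional factors by Lemma 4.1 yields $\|S\|\le n^{Cm}$. Every pair has $Q(0)=1+\ell\Lambda/v\ge1$, and $Q(0)\ge\frac76$ if $\ell\ge\frac18$. This proves the first count. Jensen's formula for $S$ on $|\lambda|\le2\vartheta$ proves the second.

(b) Put $D=\ln(\|R_k\|_2/\|R_k\|_{[\bar\Lambda,4]})$. By Lemma 4.1, $D\ge-C\ln n$, and each exceptional factor increases $D$ by at most $C\ln n$. A pair with $\Lambda\le\bar\Lambda$ adds at most $\frac12\ln(1+\delta)-\ln Q(\bar\Lambda)$ to $D$.

For every pair, orthogonality and the density bound give

$$\int_{\lambda>\Lambda}(\lambda-\ell)^2(\lambda-\Lambda)\,d\nu=\frac12\int(\lambda-\ell)^2|\lambda-\Lambda|\,d\nu\ge n^{-C}.$$

Also $Q\ge1$ above $\Lambda$. Hence $D\le C_1\ln n$ after any pair that raises $\bar\Lambda$, and the same bound holds initially.

It follows that $D^+=\max\{0,D-C_1\ln n\}$ has total increase, and so total decrease, at most $Cm\ln n$. A string of $k$ lagging pairs decreases $D^+$ by at least $k\ln2-C\ln n$. Summation proves (b). □

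**Lemma 4.4** *The number $Z(\vartheta)$ of Cauchy zeros in $[0,\vartheta]$ satisfies*
$$Z(\vartheta)\le Cm\ln^2n+Cn\min\{m\vartheta^{3/2},\vartheta^{1/2}\}.$$

*Proof* Since $\nu$ is supported on $[0,3]$, we have $v_k\le3a_k$. By Lemma 4.3(a), it suffices to show that at most $Cm(\ln^2n+n\vartheta^{3/2})$ steps in the runs have $v_k\le3\vartheta$. We may assume that $\vartheta$ is below a small absolute constant.

For dyadic $\beta\le3\vartheta$, the indices of a run with $\beta\le v_k<2\beta$ are consecutive. Call them a *stretch* of level $\beta$. There are $O(m\ln n)$ stretches, and in each of them $\sum\delta_k\le1$ if the last index is omitted. Discard a bounded number of indices at the ends of each stretch. We can do so in such a way that whole pairs remain and, for each remaining $k$, the index $k+3$ belongs to the original stretch. Put $G_k=|a_k-a_{k+1}|$, so that $(\Lambda_k-\ell_k)^2=G_k^2+4v_k$.

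First consider stretches in which all $G_k<\frac14$. Each of their pairs either has $\ell\ge\frac18$, or has $\Lambda<\frac12$ and is lagging. By Lemma 4.3(a), these lagging pairs form $O(m\ln n)$ strings. By Lemma 4.3(b), such stretches contain $O(m\ln^2n)$ steps in total.

Now suppose some $G_k\ge\frac14$. Lemma 2.1 gives $|a_{k+2}-a_k|\le\sqrt{2\beta}$ throughout the stretch. Wherever $G_k\ge\frac18$, we thus have $|a_k-a_{k+3}|\ge\frac1{16}$, and the same lemma gives

$$|a_{k+2}-a_k|\le64\beta(\delta_k+\delta_{k+1}+\delta_{k+2}).$$

These bounds sum to at most $192\beta$. Proceeding in both directions from an index with $G_k\ge\frac14$, we find that $G_k\ge\frac18$ on the whole stretch. The larger zeros of its pairs therefore lie within $192\beta$ of each other. Each $\Lambda_k$ exceeds $\max\{a_k,a_{k+1}\}$ by at most $v_k/G_k\le16\beta$.

If the value of $\bar\Lambda$ at the end of the stretch exceeds the $\Lambda$ of every pair by at least $16\beta$, then all its pairs are lagging. Such stretches again contain $O(m\ln^2n)$ steps in total.

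Call the remaining stretches *leading*. Their larger zeros lie within $C\beta$ of the final $\bar\Lambda$. In the last pair of a leading stretch, take the index $k$ at which $a_k$ is the larger zero. There

$$\int(\lambda-\ell)^2d\nu\ge\tfrac1{64},\qquad\int(\lambda-\ell)^2(\lambda-\Lambda)^2d\nu=\delta v^2\le4\beta^2.$$

So $\nu$ has mass at least $c$ within $C\beta$ of $\bar\Lambda$. By Lemma 4.1, some $\lambda_0$ in this neighborhood satisfies $|R_k(\lambda_0)|w(\lambda_0)\ge n^{-C}\|R_k\|$. Thus Lemma 4.2 applies to $R_k$, with $\rho=C\beta$ and with $\mathcal E$ the exceptional zeros.

Fix $\beta$, and group the leading stretches of this level by the cell $[j\beta,(j+1)\beta)$ containing their final $\bar\Lambda$. At most $m+1$ cells occur. For each cell, apply Lemma 4.2 at its last stretch. This counts the larger zeros of all stretches in that cell, except that of the last pair.

The points $\lambda_0$ lie within $C\beta$ of distinct cells. Hence, for each $r\in\mathbb C$,

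$$\sum_{\text{cells}}\min\{1,(\rho/|r-\lambda_0|)^{3/2}\}\le C.$$

The leading stretches of level $\beta$ therefore contain at most $Cm(n\beta^{3/2}+\ln n)$ steps. Summing over the $O(\ln n)$ levels completes the proof. □

**Theorem 4.1** *Let $n\ge4$, $\kappa\ge4$ and $m\ge1$. On problem (16), any $N\le n-3$ steps, of which at most $m$ are exceptional, satisfy*
$$\frac{\|g_N\|}{\|g_0\|}\ge\frac1{2n}\exp\Bigl(-C\min\Bigl\{\frac n{\sqrt\kappa},\ \Bigl(\frac{nm^{3/2}}\kappa\Bigr)^{1/2}\ln n+\frac{n\sqrt m}\kappa\Bigr\}\Bigr).$$

*Proof* For $z\le y\le1$, let $F(y)$ be the number of exceptional zeros plus the sum of $\min\{1,y/a\}$ over the Cauchy zeros $a$. This sum equals $y\int_y^\infty Z(\vartheta)\vartheta^{-2}d\vartheta$. By Lemma 4.4,

$$F(y)\le C(m\ln^2n+yn\sqrt m).\tag{17}$$

Substitute $\lambda=-y(\zeta-1)^2/(4\zeta)$. The unit circle maps onto $[0,y]$. The point $-z$ corresponds to some $\zeta=\varrho>1$ with $\varrho-\varrho^{-1}\le6\sqrt{z/y}$.

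We replace each linear factor of $R_N$ by a function that is analytic in $|\zeta|>1$, including infinity, and has the same modulus on the circle. For a Cauchy zero $a>y$, write

$$a-\lambda=\frac y{4\zeta}(\zeta+q)(\zeta+q^{-1}),\qquad q\ge a/y,$$

and use $\frac{yq}4(1+1/(q\zeta))^2$. This lowers the modulus at $\varrho$ by a factor at most $1+(\varrho-\varrho^{-1})y/a$. For any other zero $r$, use $(\lambda-r)/\zeta$, which lowers it by the factor $\varrho$. The maximum principle gives

$$1=|R_N(-z)|\le\exp\bigl(6\sqrt{z/y}\,F(y)\bigr)\max_{[0,y]}|R_N|.$$

Furthermore, $\|g_N\|^2/\|g_0\|^2\ge\frac13\int_0^1R_N^2\ge\frac1{3n^2}\max_{[0,1]}R_N^2$.

Taking $y=1$ and using $F\le n$ gives the first term in the minimum. For the second, take the point of $[z,1]$ nearest to $\sqrt m\,\ln^2n/n$. Then apply (17), or $F\le n$ if that point is $1$. □

**Corollary 4.1** *The bounds (3) hold for all sufficiently large $\kappa$, all $m\ge1$ and all $\varepsilon\le\kappa^{-2}$. They remain valid if arbitrary exceptional steps replace conjugate steps.*

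*Proof* Take $n=\lfloor c\max\{\sqrt\kappa,\kappa/m^{3/2}\}\rfloor$ with $c$ small. Theorem 4.1 gives $\|g_N\|/\|g_0\|\ge\kappa^{-3/2}>\varepsilon$ for all $N\le n-3$.

For the upper bound, if $m\ge\Gamma^{19}$, apply Theorem 3.1 with $\min\{\kappa^{1/3},m/\Gamma^{19}\}$ in place of $m$. Otherwise $O(\kappa\Gamma)$ Cauchy steps suffice. □

## 5 Conclusions

On convex quadratics, in exact arithmetic and for $\varepsilon\le\kappa^{-2}$, a budget of $m$ conjugate steps gives the worst-case complexity $\sqrt\kappa+\kappa/m^{3/2}$, up to powers of $\ln(\kappa/\varepsilon)$. Up to these factors, a method can restart in all but a fraction $\kappa^{-1/6}$ of its iterations and keep the order $\sqrt\kappa$, and no smaller fraction suffices. The lower bound applies to any scheme that interleaves Cauchy steps with short, relaxed or three-term steps, on any function class containing the quadratics.

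Algorithm 1 establishes a complexity bound and is not proposed as a practical solver. Its logarithmic exponents are large, and its analysis relies on components far below ordinary rounding errors. The starting gradient in (16) also has exponentially small components, so the lower bound does not describe random starting points. The exact logarithmic factors, the effect of finite precision and an upper bound for nonquadratic functions remain open.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Andrei, N.: Acceleration of conjugate gradient algorithms for unconstrained optimization. Appl. Math. Comput. **213**, 361–369 (2009)
3. Axelsson, O.: Iterative Solution Methods. Cambridge University Press, Cambridge (1994)
4. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
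5. Chen, Y., Cao, M., Yang, Y.: A new accelerated conjugate gradient method for large-scale unconstrained optimization. J. Inequal. Appl. (2019)
6. Colbrook, M.J., Stepaniants, G., Townsend, A.: A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659 (2026)
7. De Asmundis, R., di Serafino, D., Riccio, F., Toraldo, G.: On spectral properties of steepest descent methods. IMA J. Numer. Anal. **33**, 1416–1435 (2013)
8. Forsythe, G.E.: On the asymptotic directions of the s-dimensional optimum gradient method. Numer. Math. **11**, 57–76 (1968)
9. Forsythe, G.E., Motzkin, T.S.: Acceleration of the optimum gradient method (abstract). Bull. Am. Math. Soc. **57**, 304–305 (1951)
10. Gonzaga, C.C.: On the worst case performance of the steepest descent algorithm for quadratic functions. Math. Program. **160**, 307–320 (2016)
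11. Gonzaga, C.C., Schneider, R.M.: On the steepest descent algorithm for quadratic functions. Comput. Optim. Appl. **63**, 523–542 (2016)
12. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
13. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
14. Pronzato, L., Zhigljavsky, A.: Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl. **50**, 597–617 (2011)
15. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer, Berlin (1997)
16. Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243–255 (1953)
17. Yuan, Y.: A new stepsize for the steepest descent method. J. Comput. Math. **24**, 149–156 (2006)
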